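# The Price of Staleness in Adaptive Gradient Sparsification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret bounds for AdaGrad-type methods with sparsified gradients $\tilde g_t$ are driven by the cost $\mathbb E\sum_i\|\tilde g_{1:T,i}\|$. The selection probabilities that minimize this cost depend on the other workers' gradients, and an asynchronous worker has not seen the latest of them. We determine the resulting loss. Suppose that $M$ workers report cyclically, and that each gradient is sent once, as an unbiased message with $c$ of its $d$ coordinates in expectation. The optimal worst-case ratio to the best probabilities in hindsight is $\Theta(\min\{M^{1/8},(d/c)^{1/6}\})$. Restoring a constant ratio takes $\Theta(\min\{M,d/c\}^{1/3})$ times the bandwidth. Over one cycle, the lower bound extends to the optimization error of arbitrary encoders, up to a power of the number of bits per transmitted coordinate. For a single batch of $M$ gradients in high dimension, we also show that the optimal ratio of symmetric sampling protocols with $r$ communication rounds is $\Theta(M^{1/(3^{r+1}-1)})$.

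## 1 INTRODUCTION

In distributed training, workers often save communication by sending a few randomly chosen coordinates of each gradient. If the server runs SGD, a worker can find the variance-minimizing probabilities from its own gradient. If the server uses coordinate-wise step sizes, the best probabilities also depend on what the other workers hold. Sparsification then becomes a coordination problem.

**System architectures.** In an asynchronous system with $M$ workers, up to $M-1$ other gradients are in progress when a message arrives. The effect of this delay on the *iterates* has been studied extensively [3, 6, 7], as has its effect on adaptive *step sizes* [13]. We study its effect on the *selection probabilities*.

**Gradient compression.** Wangni et al. [15] minimize the variance of one message by sampling coordinates in proportion to their magnitudes. The lower bounds for compressed optimization in [1, 17] are worst-case over a class of bounded gradients, so they do not compare a method with the best sampling plan for the gradients it actually meets. Interaction between workers is known to help on certain structured problems [1, 2].

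**Adaptive optimization.** The regret of AdaGrad is controlled by $\sum_i\|\tilde g_{1:T,i}\|$ [10]. The manuscript [5] isolates the expectation of this quantity in its bounds for sparsified AMSGrad. To reduce it, that work selects coordinate $i$ with probability proportional to $|g_{t,i}|/u_{t-1,i}^{1/4}$, where $u_{t-1}$ accumulates the squares of all earlier messages. In the cyclic architecture of [5], however, a worker knows only $u_{t-M}$.

**Our contributions.** This raises two questions. How close to the best probabilities can a worker get with stale information? How much extra communication closes the gap? Our answers are as follows.

- With constant delay $M-1$, every unbiased sparsifier loses a factor $\Omega(\min\{M^{1/8},(d/c)^{1/6}\})$ on some sequence. The same instances give a lower bound on the optimization error of any bit-limited protocol over one cycle. The rule of [5], run on the stale accumulator, can lose $\Omega(\sqrt M)$.
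- Adding two terms to that rule attains the lower bound up to a constant, even for adaptively generated gradients. The two bounds still match when the workers have more bandwidth than the benchmark.
- For one batch of $M$ gradients with $d\ge2cM$, we determine the value of extra rounds for symmetric protocols. The exponent falls from $1/8$ to $1/26$, $1/80$, and so on. A constant ratio takes $\log_3\log M\pm O(1)$ rounds.

To our knowledge, these ratios have not been bounded before. Measuring the value of missing information by a competitive ratio follows Papadimitriou and Yannakakis [14]. Our hard instances hide a rare coordinate among common ones. Dobzinski, Nisan and Oren [9] used this device for distributed matching, and Alon et al. [4] applied it recursively.

**Roadmap.** Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 gives the matching strategy. Section 5 treats extra rounds, and Section 6 concludes.

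## 2 BACKGROUND AND NOTATIONS

**Notations.** Gradients $g_1,\dots,g_T\in\mathbb R^d$ are numbered in order of arrival. An *entry* is a pair $(t,i)$ with $g_{t,i}\ne0$, and $g_{1:T,i}$ is the $i$-th column. We write $\|\cdot\|$ for the $l_2$ norm and $\|\cdot\|_0$ for the support size. The parameters $M$, $\kappa$ and $c\le d$ are positive integers, and $C$ denotes an absolute constant. We drop the subscripts $t,i$ when discussing one entry.

### 2.1 Gradient sparsification and its cost

Given probabilities $p_{t,i}\in(0,1]$ on the entries, the worker sends

$$\tilde g_{t,i}=\chi_{t,i}\,g_{t,i}/p_{t,i},\qquad \chi_{t,i}\sim\mathrm{Bernoulli}(p_{t,i}),\tag{1}$$

using fresh independent coins. Define

$$u_{t,i}=\sum_{s\le t}\tilde g_{s,i}^2,\qquad \mathrm{Cost}=\mathbb E\sum_{i=1}^d\|\tilde g_{1:T,i}\|=\mathbb E\sum_{i=1}^d\sqrt{u_{T,i}}.$$

A *plan* for a fixed sequence $g_{1:T}$ is a choice of probabilities $p^*$ with $\sum_ip^*_{t,i}\le c$ for every $t$. Let $\mathrm{OPT}$ be the infimum of the cost over all plans. For a random sequence, $\mathrm{OPT}$ is evaluated on the realized gradients with new coins.

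We allow the workers a budget of $\kappa c$ coordinates, so $\kappa=1$ is the comparison at equal bandwidth. The optimal ratio will turn out to be of order

$$\rho=\max\left\{1,\ \min\left\{\Big(\frac{M}{\kappa^3}\Big)^{1/8},\ \Big(\frac{d}{c\kappa^3}\Big)^{1/6}\right\}\right\}.\tag{2}$$

### 2.2 Delay models

The worker of iteration $t$ knows $g_t$ and iterations $1,\dots,t^-$, where $0\le t^-<t$.

- **C1.** Constant delay: $t^-=\max\{0,t-M\}$. This is the cyclic model of [5] with delay $\tau=M-1$.
- **CM.** At most $M$ workers: for every $s$, at most $M-1$ iterations $t$ satisfy $t^-<s<t$.

Model **CM** contains **C1** and allows unbounded individual delays. In our upper bound for **CM**, the pair $(g_t,t^-)$ may depend on all earlier iterations, but it is determined before the coins $\chi_t$ are drawn. In particular, the arrival time of a message does not depend on its coins. Let $\mathcal G_t$ be the $\sigma$-field of everything determined before $\chi_t$.

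Our lower bound covers more than (1). An *unbiased sparsifier with budget $\kappa c$* computes $\tilde g_t$ from $g_t$, the exact gradients and messages of iterations $1,\dots,t^-$, a shared random seed, and fresh private coins. Averaged over the private coins alone, it must satisfy $\mathbb E\tilde g_t=g_t$ and $\mathbb E\|\tilde g_t\|_0\le\kappa c$.

## 3 LOWER BOUNDS WITH STALE INFORMATION

**Theorem 1.** *Under **C1**, for every unbiased sparsifier with budget $\kappa c$, there is a fixed nonzero sequence $g_1,\dots,g_T\in\{0,\pm1\}^d$ with $T\le M$ such that*

$$\mathrm{Cost}\ge\frac{\rho}{12}\,\mathrm{OPT}.$$

**Remark 1.** *The ratio persists over any number of cycles if the dimension grows in proportion. Use an independent copy of the distribution below on new coordinates in each cycle, and regard earlier cycles as part of the seed.*

**Lemma 1.** *Let $x=(x_t)$ have independent components, and let $P=\sum_t\Pr[x_t\ne0]$. Then $\mathbb E\|x\|\ge\sum_t\mathbb E|x_t|/\sqrt{1+P}$.*

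*Proof.* Let $N_t$ count the nonzero components other than $x_t$. Cauchy–Schwarz gives $\|x\|\ge\sum_t|x_t|/\sqrt{1+N_t}$. Now use independence, Jensen's inequality and $\mathbb EN_t\le P$. □

**The hard distribution.** Suppose $\rho\ge2$, and put

$$m=\lfloor\rho^2/2\rfloor,\qquad n=\kappa m,\qquad Q=n^3,\qquad T=mQ.$$

Then $m\ge\rho^2/4$, $T\le M$ and $c(Q+n-1)\le d$.

Take $c$ disjoint blocks of $Q+n-1$ coordinates. In each block, declare a uniformly random set of $n-1$ coordinates *common* and the other $Q$ *rare*. Give the $j$-th rare coordinate an independent uniform sign $\sigma_j$, for $j\le cQ$.

Given these choices, the gradients are i.i.d. Each has fresh uniform signs on all common coordinates. In each block it also contains one uniformly chosen rare coordinate, with that coordinate's sign. All other components are zero.

**Lemma 2.** *(a) Given $g_t$, its rare coordinates are independent across blocks, and each is uniform among the $n$ nonzero positions of its block. (b) Every realization satisfies $\mathrm{OPT}\le2\sqrt2\,cT/\sqrt m\le 6cT/\rho$.*

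*Proof.* In a block, all pairs consisting of a common set and one rare coordinate are equally likely. The signs of $g_t$ are uniform whichever pair occurs. This proves (a).

For (b), use probability $1/2$ on rare entries and $1/(2n)$ on common entries. By Jensen's inequality and Cauchy–Schwarz, the rare columns of a block cost at most $\sqrt{2QT}$. The common columns cost at most $n\sqrt{2nT}=\sqrt{2QT}$. Finally, $\sqrt{QT}=T/\sqrt m$. □

*Proof (of Theorem 1).* If $\rho<2$, take a sequence with a single entry, for which $\mathrm{Cost}\ge\mathrm{OPT}$. Otherwise, use the hard distribution.

Since $T\le M$, no worker sees an earlier iteration. Hence the messages are independent given the gradients and the seed. For a rare coordinate $i$, let $m_i$ be the number of its entries. Let $P_i$ be the sum, over these entries, of the conditional probabilities that $\tilde g_{t,i}\ne0$. Lemma 1 and Lemma 2(a) give

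$$\mathrm{Cost}\ge\mathbb E\sum_{i\text{ rare}}\frac{m_i}{\sqrt{1+P_i}},\qquad \mathbb E\sum_{i\text{ rare}}P_i\le\frac{T\kappa c}{n}=cQ.$$

Each $m_i$ is $\mathrm{Bin}(T,1/Q)$, so

$$\mathbb E\,m_i^{2/3}=m\,\mathbb E\big(1+\mathrm{Bin}(T-1,1/Q)\big)^{-1/3}\ge m(2m)^{-1/3}.$$

By Hölder's inequality,

$$2^{-1/3}cQ\,m^{2/3}\le\mathbb E\sum_{i\text{ rare}}m_i^{2/3}\le\mathrm{Cost}^{2/3}(2cQ)^{1/3}.$$

Thus the average cost is at least $cQm/2=cT/2$. Some realization costs at least this much, and Lemma 2(b) finishes the proof. □

The same loss appears in the optimization error itself. In a *$B$-bit protocol*, each worker sends an arbitrary $B$-bit function of its information, and the server outputs an arbitrary point $\hat w$. This allows biased compression and sketching.

**Theorem 2.** *Assume **C1**, let $\kappa=\lceil8B/c\rceil$, and suppose $\rho\ge2$. There is $T\le M$ such that, for every $B$-bit protocol, some distribution of i.i.d. gradients on $\{0,\pm1\}^d$ satisfies*

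$$\mathbb E\big[f(\hat w)-f(w^*)\big]\ge\frac c2\ge\frac{\rho}{12}\cdot\frac{\mathbb E\,\mathrm{OPT}}{T}.$$

*Here $f(w)=\langle\mathbb Eg_1,w\rangle$ on $[-1,1]^d$, $w^*$ minimizes $f$, and $\hat w$ is computed from the $T$ messages.*

*Proof.* Use the hard distribution, and let $Y_t$ be the messages. Let $Z$ consist of the common sets, the supports of all gradients, and all randomness of the protocol. Then $Z$ is independent of $\sigma$.

Fix the support of $g_t$ and the protocol's randomness. Now $Y_t$ is a function of $cn$ independent signs. For a set $J$ containing one support position per block, let $\psi(J)$ be the mutual information, in bits, between $Y_t$ and the signs in $J$. The $n$ simultaneous cyclic shifts of $J$ within the support are disjoint, so their $\psi$-values sum to at most $B$. By Lemma 2(a), the rare positions form a uniformly random $J$. Therefore $I(\sigma;Y_t\mid Z)\le B/n$.

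The $\sigma_j$ are independent, and the messages are independent given $(\sigma,Z)$. Hence

$$\sum_jI(\sigma_j;Y_{1:T}\mid Z)\le I(\sigma;Y_{1:T}\mid Z)\le TB/n\le cQ/8.$$

Let $\hat w_{(j)}$ be the output on the $j$-th rare coordinate. By Pinsker's and Jensen's inequalities, the average over $j$ of $|\mathbb E\sigma_j\hat w_{(j)}|$ is at most $\sqrt{2\ln2/8}<1/2$. The error equals $Q^{-1}\sum_j(1+\sigma_j\hat w_{(j)})$, so its mean is at least $c/2$. Fix common sets and signs $\sigma$ for which this holds, and apply Lemma 2(b). □

We next examine the rule of [5]. With a stale accumulator, an initial value $u_0>0$ and an exponent $\xi\ge0$, it reads

$$p_{t,i}=\min\Big\{1,\ \frac{|g_{t,i}|}{\sqrt{\lambda_t}\,(u_0+u_{t^-,i})^{\xi}}\Big\},\qquad\sum_ip_{t,i}=c.\tag{3}$$

The exponents used in [5] are $1/4$ and $1/2$. The choice $\xi=0$ is the rule of [15].

**Proposition 1.** *Consider rule (3) under **C1**, with $\|g_t\|_\infty\le G$.*

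*(a) If $\xi>0$, $d\ge2c$ and $G^2\ge u_0M^{1/\xi}$, some sequence has $\mathrm{Cost}/\mathrm{OPT}\ge\sqrt M/5$.*

*(b) For all $\xi,u_0,G$ and every integer $n\ge1$ with $n^3\le M$ and $c(n^2+1)\le d$, some sequence has $\mathrm{Cost}/\mathrm{OPT}\ge\sqrt n/4$.*

*Proof.* We describe one of $c$ identical blocks, and compare with the plan $p^*\equiv1/2$.

(a) Use $(G,0)$ for $M$ iterations and then $(G,G)$ for $M$ iterations. The first $M$ gradients are sent exactly. Afterwards, the first coordinate has a deterministic probability of at most $(u_0/G^2)^\xi\le1/M$. By Lemma 1 it costs at least $GM/\sqrt2$. The plan costs at most $(2+\sqrt2)G\sqrt M$.

(b) Use $n^3$ gradients. Each has value $G$ on one shared coordinate and value $G/n$ on one of $n^2$ other coordinates, each of which is used $n$ times. No accumulator has been updated, so the small entries have probability $1/(n+1)$. Lemma 1 gives a cost of at least $Gn^2/\sqrt2$. The plan costs at most $2\sqrt2\,Gn^{3/2}$. □

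In (a), all workers spend their budget on the same apparently neglected coordinate. By (b), in high dimension no tuning of $u_0$ or $\xi$ brings the ratio below order $M^{1/6}$.

## 4 STRATEGY FOR UPDATING $p_t$ UNDER DELAY

### 4.1 Formulation

If $\|g_t\|_0\le c$, the worker sends $g_t$ exactly and sets $\lambda_t=0$. Otherwise it finds $\lambda_t>0$ such that the numbers

$$\pi_{t,i}=\min\left\{1,\ \ \frac{|g_{t,i}|}{\sqrt{\lambda_t}\,(\kappa u_{t^-,i})^{1/4}},\ \ \frac{|g_{t,i}|}{\lambda_t},\ \ \Big(\frac{g_{t,i}^2}{M\lambda_t^2}\Big)^{1/3}\right\}\tag{4}$$

sum to $c$ over its entries. A zero denominator gives $+\infty$. The worker then applies (1) with $p_{t,i}=\min\{1,\kappa\pi_{t,i}\}$. The sum of the $\pi_{t,i}$ decreases continuously from $\|g_t\|_0$ to $0$ as $\lambda_t$ grows, so this is a monotone equation in one variable.

For $\kappa=1$, the first two terms are the rule of [5]. The third results from replacing $u$ by $g^2/\pi^2$, the square of the worker's own message. The fourth results from replacing $u$ by $Mg^2/\pi$. It therefore assumes that all $M$ workers hold the same gradient.

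### 4.2 Theoretical results

**Theorem 3.** *Assume **CM** and $\|g_t\|_\infty\le G_\infty$, with gradients and delays chosen as in Section 2.2. Rule (4) has budget $\kappa c$ and satisfies both*

$$\text{(a)}\quad\mathrm{Cost}\le C\rho\;\mathbb E\,\mathrm{OPT},$$

$$\text{(b)}\quad\mathrm{Cost}\le C\,\mathbb E\,\mathrm{OPT}+6dG_\infty\min\{M,\sqrt{Md/c}\}.$$

**Remark 2.** *By (b), the loss is additive when $d$ and $G_\infty$ are fixed and $T$ grows. It is then at most of the order of the $\tau dG_\infty$ delay term in [5]. The ratio $\rho$ matters for sparse high-dimensional gradients, where $MdG_\infty$ can far exceed $\mathrm{OPT}$.*

For an entry $g$, a probability $p$ and a *level* $a>0$, define

$$\phi(g,p,a)=\min\{|g|,\ g^2/(pa)\}.$$

The next two lemmas describe the cost through $\phi$. Such truncated-moment estimates are classical (see [12]), and we prove the forms that we need.

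**Lemma 3.** *Fix a sequence and a plan $p^*$. Let $a_i^*$ be the expected norm of column $i$ under the plan, and put $\phi^*_{t,i}=\phi(g_{t,i},p^*_{t,i},a_i^*)$. Then $\sum_t\phi^*_{t,i}\le2a_i^*$.*

*Proof.* Let $x$ be the sparsified column, and let $x_{-t}$ omit component $t$. We have $\|x\|\le|x_t|+\|x_{-t}\|$. Independence and Jensen's inequality give

$$a_i^*=\sum_t\mathbb E\frac{x_t^2}{\|x\|}\ge\sum_t\mathbb E\frac{x_t^2}{|x_t|+a_i^*}=\sum_t\frac{g_{t,i}^2}{|g_{t,i}|+p^*_{t,i}a_i^*}\ge\frac12\sum_t\phi^*_{t,i}.\qquad\square$$

We write $A=\sum_ia_i^*$ for the cost of the plan. Thus $\sum_{t,i}\phi^*_{t,i}\le2A$.

**Lemma 4.** *For any $\mathcal G_t$-measurable probabilities in (1),*

$$\mathbb E\|\tilde g_{1:T,i}\|\le3\,\mathbb E\inf_{a>0}\Big\{a+\sum_t\phi(g_{t,i},p_{t,i},a)\Big\}.$$

*Proof.* Write $\phi_t(a)$ for the summands. Let $a_t$ solve $a=\sum_{s\le t}\phi_s(a)$, with $a_t=0$ before the first entry. The sequence $a_t$ is nondecreasing and $\mathcal G_t$-measurable. Since each $\phi_s$ is nonincreasing, $a_T$ is at most the infimum in the statement.

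The function $a\phi_s(a)$ is nondecreasing, so $a_t^2\ge a_{t-1}^2+a_t\phi_t(a_t)$. Hence $\phi_t(a_t)\le2(a_t-a_{t-1})$, and $\sum_t\phi_t(a_t)\le2a_T$.

Call an entry large if $|g_{t,i}|>p_{t,i}a_t$, and small otherwise. Then

$$\|\tilde g_{1:T,i}\|\le\sum_{\text{large}}|\tilde g_{t,i}|+\frac{a_T}4+\sum_{\text{small}}\frac{\tilde g_{t,i}^2}{a_t}.$$

The term belonging to iteration $t$ has conditional mean $\phi_t(a_t)$. The expectation is therefore at most $\frac94\mathbb Ea_T$. □

We interpret $\lambda_t$ as a price of bandwidth. For an entry with $\lambda_t>0$, put

$$\delta=\lambda\pi,\qquad b=\frac{g^2}{\lambda\pi^2},\qquad\text{and let}\qquad\Lambda=\sum_{t,i}\delta_{t,i}=c\sum_t\lambda_t.$$

Sums involving $\delta$ or $b$ range over these entries. Rule (4) gives $\delta\le|g|$, $\delta b=g^2/\pi$, and

$$b\ge\max\{\sqrt{\kappa u_{t^-,i}},\ \lambda,\ M\delta\},\quad\text{with equality if }\pi<1.\tag{5}$$

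The key fact is that the total price is bounded independently of $M$.

**Lemma 5.** $\mathbb E\Lambda\le392\,\mathbb E\,\mathrm{OPT}$.

*Proof.* **Step 1.** Fix a coordinate and $\ell>0$. We claim that, for every $t$,

$$\mathbb E\Big[\sum_{s\ge t}\delta_sb_s\mathbf 1\{b_s\le\ell\}\ \Big|\ \mathcal G_t\Big]\le3\ell^2.\tag{6}$$

First consider the terms with $\kappa u_{s-1}\le\ell^2$. The variable $y_s=\chi_sg_s^2/(\pi_sp_s)$ has conditional mean $\delta_sb_s$. Since $\pi_s\le p_s\le\kappa\pi_s$, it satisfies

$$y_s\le\kappa(u_s-u_{s-1}),\qquad y_s\le\lambda_sb_s\le\ell^2.$$

The first bound shows that these $y_s$, excluding the last, sum to at most $\ell^2$. The second bounds the last by $\ell^2$.

Every other term has $\kappa u_{s^-}\le\ell^2<\kappa u_{s-1}$, by (5). The first time $s_0$ at which $\kappa u$ exceeds $\ell^2$ then satisfies $s^-<s_0<s$. By **CM**, there are at most $M-1$ such terms. By (5), each is at most $\ell^2/M$. This proves (6).

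**Step 2.** We need a version in which $\ell$ may depend on the whole run, and we use the energy argument of [11]. For $j\in\mathbb Z$, let

$$X_{i,j}=\sum_t\delta_{t,i}\mathbf 1\{2^{j-1}<b_{t,i}\le2^j\}.$$

By (6), every tail of this sum has conditional mean at most $6\cdot2^j$. Expanding the square gives $\mathbb EX_{i,j}^2\le12\cdot2^j\,\mathbb EX_{i,j}$. Consequently,

$$Z=\sum_{i,j}\frac{X_{i,j}^2}{48\cdot2^j}\quad\text{satisfies}\quad\mathbb EZ\le\tfrac14\mathbb E\Lambda.$$

Now sum the inequality $X_{i,j}\le12\cdot2^j+X_{i,j}^2/(48\cdot2^j)$ over $j$ with $2^{j-1}<\ell_i$. On every run and for all levels $\ell_i$,

$$\sum_{t,i}\delta_{t,i}\mathbf 1\{b_{t,i}\le\ell_i\}\le48\sum_i\ell_i+Z.\tag{7}$$

**Step 3.** Fix a run and any plan for its gradients. Split the entries into three classes.

- Those with $b\le2a_i^*$ contribute at most $96A+Z$ to $\Lambda$, by (7).
- Those with $\pi<p^*/2$ contribute at most $\sum_t\lambda_tc/2=\Lambda/2$.
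- The others have $\pi b\ge p^*a_i^*$, and hence $\delta\le\phi^*$. They contribute at most $2A$.

Taking the infimum over plans gives $\Lambda\le196\,\mathrm{OPT}+2Z$. Take expectations and rearrange, which is valid because $\Lambda\le TdG_\infty$. □

*Proof (of Theorem 3).* Fix a nonzero run and a plan. We bound the infima in Lemma 4 using the levels

$$a_i=\rho a_i^*+\rho A/d+\sqrt{u_{T,i}}/6.$$

**Step 1.** An entry with $p\ge p^*/\rho^2$ satisfies $\phi(g,p,a_i)\le\rho\phi^*$. Such entries contribute at most $2\rho A$.

Every other entry has $p=\kappa\pi<1$ and $\pi<\eta p^*$, where $\eta=1/(\kappa\rho^2)$. Equality therefore holds in (5). If $b=\lambda$, then $\phi\le|g|=\delta$. If $b=\sqrt{\kappa u_{t^-,i}}$, then $\phi\le6\delta b/(\kappa\sqrt{u_{T,i}})\le6\delta$. These two types contribute at most $6\Lambda$.

**Step 2.** The remaining entries have $b=M\delta$. With $\mu_t=\sqrt M\lambda_t$, this says $|g|=\mu_t\pi^{3/2}$. Let $S_t$ be their contribution at iteration $t$. We use the two branches of $\phi$, together with $\pi<\eta p^*$, $p^*\le1$ and $\sum_ip^*_{t,i}\le c$, to obtain

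$$S_t\le\min\Big\{\mu_tc\,\eta^{3/2},\ \frac{\rho\,d\,\mu_t^2c\,\eta^3}{A}\Big\}.\tag{8}$$

If $\kappa^3\rho^8\ge M$, the first bound gives $\sum_tS_t\le\rho\Lambda$.

**Step 3.** Otherwise, (2) gives $\eta^3\le c/d$, and (8) becomes

$$S_t\le\rho H_t,\qquad H_t=\min\{\mu_tc\sqrt{c/d},\ \mu_t^2c^2/A\}.$$

Suppose $\lambda_t>0$. Among all entries of iteration $t$, discard those with $\pi<p^*/4$, with $\pi<ca_i^*/(4A)$, or with $\pi<c/(4d)$. Each condition removes $\pi$-mass at most $c/4$, so mass at least $c/4$ remains. Rule (4) gives $|g|\ge\mu_t\pi^{3/2}$ for every entry. A retained entry therefore satisfies

$$\phi^*\ge\pi\min\Big\{\frac{\mu_t}2\sqrt{\frac cd},\ \frac{\mu_t^2c}{16A}\Big\}.$$

Thus $\sum_i\phi^*_{t,i}\ge H_t/64$, and $\sum_tS_t\le128\rho A$.

**Step 4.** In both cases,

$$\sum_ia_i+\sum_{t,i}\phi(g_{t,i},p_{t,i},a_i)\le132\rho A+7\rho\Lambda+\frac16\sum_i\sqrt{u_{T,i}}.$$

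Take the infimum over plans and apply Lemmas 4 and 5. This gives $\mathrm{Cost}\le C\rho\,\mathbb E\,\mathrm{OPT}+\mathrm{Cost}/2$. Since $\mathrm{Cost}\le TdG_\infty$ is finite, (a) follows.

For (b), repeat Step 1 with $\rho$ replaced by $1$ and with $A/d$ replaced by $H=G_\infty\min\{M,\sqrt{Md/c}\}$. An entry with $b=M\delta$ satisfies $b\le MG_\infty$, and also $b=\sqrt M\mu_t^{1/3}|g|^{2/3}$. Some entry of the same iteration has $\pi\ge c/d$, so $\mu_t\le G_\infty(d/c)^{3/2}$. Hence $b\le H$, and $\phi\le\delta b/H\le\delta$. The total is now at most $3A+6\Lambda+dH+\frac16\sum_i\sqrt{u_{T,i}}$, and we finish in the same way. □

Theorems 1 and 3 combine as follows.

**Corollary 1.** *Under **C1**, the optimal worst-case ratio of unbiased sparsifiers with budget $\kappa c$ is $\Theta(\rho)$. It is bounded by a constant exactly when $\kappa=\Omega(\min\{M,d/c\}^{1/3})$.*

The rule also yields a convergence guarantee with no lower bound on the probabilities. We use the averaging of [8], which was applied to delays in [7].

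**Corollary 2.** *Let $f$ be convex on $[-1,1]^d$, with $\|\nabla f(w)-\nabla f(w')\|_1\le L\|w-w'\|_\infty$. Starting from $z_1=0$, let*

$$z_{t+1,i}=\Pi_{[-1,1]}\big(z_{t,i}-\sqrt2\,\tilde g_{t,i}/\sqrt{u_{t,i}}\big),\qquad w_t=\frac1t\sum_{s\le t}z_s,$$

*with $0/0=0$. In the setting of Theorem 3, suppose that $g_t$ has mean $\nabla f(w_{t^-+1})$ given $t^-$ and the earlier iterations. Then*

$$\mathbb E[f(w_T)-f(w^*)]\le\frac{C\rho\,\mathbb E\,\mathrm{OPT}+4L(M-1)\ln T}{T}.$$

*Proof.* Convexity and the identity $z_t=w_t+(t-1)(w_t-w_{t-1})$ give, by telescoping,

$$T\big(f(w_T)-f(w^*)\big)\le\sum_t\langle\nabla f(w_t),z_t-w^*\rangle.$$

Since $\|w_{s+1}-w_s\|_\infty\le2/(s+1)$, model **CM** implies $\sum_t\|w_t-w_{t^-+1}\|_\infty\le2(M-1)\ln T$. Replacing $\nabla f(w_t)$ by $\tilde g_t$ therefore changes the expectation by at most $4L(M-1)\ln T$. The AdaGrad bound [10] states that $\sum_t\langle\tilde g_t,z_t-w^*\rangle\le2\sqrt2\sum_i\|\tilde g_{1:T,i}\|$ for every sequence. Now apply Theorem 3(a). □

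Theorem 2 shows, already for $L=0$, that bit-limited protocols cannot improve the factor $\rho$ by more than a power of their number of bits per coordinate.

## 5 SPARSIFICATION WITH EXTRA ROUNDS

The workers could also keep their gradients and exchange probes before sending them. We analyze this option for one fixed batch $g_1,\dots,g_M$.

### 5.1 Protocol model

An *$r$-round protocol* has $r-1$ probe rounds, each followed by a broadcast from the server, and a final round that uses (1). In every round, each worker selects among its entries with probabilities summing to at most $c$. The cost is that of the final messages.

A protocol is *symmetric* if, in every round, a worker gives equal probabilities to entries of equal magnitude whose coordinates have not appeared in any probe. Rules based on magnitudes and per-coordinate accumulators, such as (3) and (4), have this property.

Our protocol replaces the factor $1/M$ in (4) by a learned *share* $\theta_{t,i}$ of column $i$. The update is in the spirit of proportional response dynamics [16]. Superscripts $k$ denote rounds.

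**Algorithm 1.** A worker with at most $c$ entries sends them exactly in the final round. Every other worker starts with $\theta^0=1/M$ and does the following for $k=1,\dots,r$.

1. Choose $\lambda_t^k>0$ so that the numbers
$$\pi^k=\min\big\{1,\ |g|/\lambda_t^k,\ (\theta^{k-1}g^2/(\lambda_t^k)^2)^{1/3}\big\}$$
sum to $c$.
2. If $k<r$, put $\nu^k=\max\{\lambda_t^k,\sqrt{\theta^{k-1}}\,|g|\}$ and $\omega^k=|g|\sqrt{\nu^k}$. Send $\omega^k/\pi^k$ with probability $\pi^k$, independently for each entry. The server broadcasts the sum $V_i^k$ received for each coordinate. Set
$$\theta^k=\big(1/\pi^k+V_i^k/\omega^k\big)^{-1}.$$
3. If $k=r$, apply (1) with $p=\sum_{j=1}^r\alpha_j\pi^j$, where $\alpha_j=2^{j-r-1}$.

### 5.2 Theoretical results

**Theorem 4.** *Let $r\ge1$ and $\rho_r=M^{1/(3^{r+1}-1)}$.*

*(a) Algorithm 1 is symmetric, and $\mathrm{Cost}\le255\,\rho_r\,\mathrm{OPT}$ on every batch.*

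*(b) If $d\ge2cM$, every symmetric $r$-round protocol has $\mathrm{Cost}\ge\rho_r\,\mathrm{OPT}/512$ on some nonzero batch.*

*Proof (of part (a)).* On a coordinate that has never been probed, $\theta^k=\pi^k$. Symmetry follows by induction. Fix a plan, with the notation of Lemma 3. In Steps 1 and 2, sums range over workers with more than $c$ entries.

**Step 1: shares and prices.** Fix a column and condition on the rounds before $k$. Let $v_t=\omega_t^k/\pi_t^k$, let $\chi_t$ be the probe coin, and let $V_{-t}$ be the sum without worker $t$. Then

$$\mathbb E\,\theta_t^k\le\mathbb E\frac{\pi_t^kv_t}{v_t+V_{-t}}=\mathbb E\frac{\chi_tv_t}{V_i^k},$$

with $0/0=0$. Hence $\mathbb E\sum_t\theta_{t,i}^k\le1$, and this also holds for $k=0$.

Define $\delta$ and $b$ from $\lambda^k$ and $\pi^k$ as in Section 4. Now $\delta\le\theta^{k-1}b$. The three classes in the proof of Lemma 5 contribute at most $2A$, half of the total, and $2A$, in expectation. Therefore $c\,\mathbb E\sum_t\lambda_t^k\le8A$.

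**Step 2: levels.** We show that $\mathbb E\sum_i(V_i^k)^{2/3}\le6A$, using subadditivity of $x^{2/3}$. Again condition on the earlier rounds.

Since $\pi\nu\le|g|$, an entry with $\phi^*=|g|$ contributes at most $(\pi\nu g^2)^{1/3}\le\phi^*$. Every other entry has

$$\omega=\sqrt{a_i^*\phi^*\nu p^*}\le\sqrt{a_i^*}\,(\phi^*+\nu p^*)/2.$$

By Jensen's and Young's inequalities, these entries of column $i$ together contribute at most $\frac13\big(a_i^*+\sum_t(\phi^*+\nu p^*)\big)$.

By Step 1 and Cauchy–Schwarz, $\mathbb E\sum_t\sqrt{\theta^{k-1}_{t,i}}\,|g_{t,i}|\le\|g_{1:M,i}\|\le a_i^*$. Thus $\mathbb E\sum_{t,i}\nu p^*\le9A$. The total is at most $2A+A/3+3A\le6A$.

**Step 3: a bound for each entry.** Put

$$R=5\rho_r,\qquad\bar\lambda_t=\sum_{k\le r}\alpha_k\lambda_t^k,\qquad\bar a_i=a_i^*+\sum_{k<r}\alpha_k(V_i^k)^{2/3},$$

with $\bar\lambda_t=0$ for workers that send exactly. We claim that every entry satisfies

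$$\phi(g,p,R\bar a)\le R(\phi^*+\bar\lambda p^*).\tag{9}$$

Suppose that (9) fails. Then $p<p^*/R^2\le R^{-2}$, since otherwise the left side is at most $R\phi^*$. With $x=|g|/(\bar\lambda p)$, the two branches of $\phi$ give

$$x>R^3,\qquad\bar a<\bar\lambda x^2/R^4.$$

Let $y_k=\theta^kx^2/p$, so that $y_0>R^8/M$. From $p\ge\alpha_k\pi^k$ and $\bar\lambda\ge\alpha_k\lambda^k$ we obtain

$$\frac1{\alpha_k}\ge\frac{\pi^k}{p}\ge\min\big\{R^2,\ \alpha_kR^3,\ (\alpha_k^2y_{k-1})^{1/3}\big\}.\tag{10}$$

At $k=r$, this forces $y_{r-1}\le32$.

For $1\le k<r$, let $\zeta=\min\{1,y_{k-1}\}$. Inequality (10) gives $\pi^k\ge\alpha_kp\,\zeta^{1/3}$. Checking the two cases in the definition of $\nu^k$ gives

$$\nu^k=\min\Big\{\frac{|g|}{\pi^k},\ \frac{\sqrt{\theta^{k-1}}\,|g|}{(\pi^k)^{3/2}}\Big\}\ge\alpha_k^{3/2}\,\bar\lambda\sqrt\zeta.$$

Since $V^k\le(\bar a/\alpha_k)^{3/2}$, we have $\omega^k/V^k\ge\alpha_k^{9/4}R^6\zeta^{1/4}p/x^2$. Also $\theta^k\ge\frac12\min\{\pi^k,\omega^k/V^k\}$. Therefore

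$$y_k\ge\tfrac12\,\alpha_k^3R^6\min\{1,y_{k-1}\}^{1/3}.$$

Write $j=r-1-k$, so that $\alpha_k=2^{-j-2}$. Induction on $k$ gives

$$y_k\ge2^{6-6j}\rho_r^{\,9-3^{j+2}}.$$

The base case is $y_0>5^8\rho_r^{9-3^{r+1}}$, and the inductive step uses $5^6\ge2^{13}$. Thus $y_{r-1}\ge64$, a contradiction.

Finally, apply Lemma 4 conditionally on the probes. By (9) and Steps 1 and 2,

$$\mathrm{Cost}\le3R(7A+2A+8A)=255\rho_rA.$$

Taking the infimum over plans proves (a). □

*Proof (of part (b)).* If $\rho_r<32$, a single entry suffices. Otherwise, set

$$m_0=\lfloor\rho_r/32\rfloor^2,\qquad n_0=1,\qquad n_{j+1}=2^{j+5}m_j,\qquad m_j=8^jm_0n_j^3.$$

The numbers $q_j=2^{3j+11}\sqrt{m_0}\,m_j$ satisfy $q_{j+1}\le q_j^3$. Hence $m_r\le(32\sqrt{m_0})^{3^{r+1}-1}\le M$.

Arrange $m_r$ workers in nested groups, with $m_j$ workers in each group of level $j$. Each such group owns $cn_j$ coordinates, on which its members have value $1$. All other values are zero. This uses at most $2cM$ coordinates. Giving the level-$j$ entries probability $2^{-j-1}/n_j$ shows that

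$$\mathrm{OPT}\le cm_r\sum_j\sqrt{2^{j+1}n_j^3/m_j}\le2\sqrt2\,cm_r/\sqrt{m_0}.$$

Call a group of level $j\ge1$ *spoiled* if more than half of its coordinates are probed in rounds $1,\dots,r-j$. Fix a chain of groups $\Gamma_0\subset\dots\subset\Gamma_r$. Let $E_j$ be the event that none of $\Gamma_j,\dots,\Gamma_r$ is spoiled. The event $E_r$ always holds.

Take a coordinate $i$ owned by $\Gamma_j$ and a round $k\le r-j$, and put $l=r-k+1>j$. The event $E_l$ is determined before round $k$. On this event, each member of $\Gamma_j$ has at least $cn_l/2$ unprobed entries. If $i$ is still unprobed, symmetry limits its probability to $2/n_l$ for each member. Since $E_{j+1}\subseteq E_l$,

$$\Pr[E_{j+1}\text{ holds and }i\text{ is sent by round }r-j]\le\sum_{l>j}\frac{2m_j}{n_l}\le2^{-j-3}.$$

Markov's inequality gives $\Pr[E_{j+1}\setminus E_j]\le2^{-j-2}$ for $1\le j<r$. Hence $\Pr[E_1]\ge3/4$.

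Now let $i$ have level $0$. With probability at least $1/2$, the event $E_1$ holds and $i$ is unprobed before the final round. Its final probabilities then sum to at most $2m_0/n_1\le1$. By Lemma 1, its conditional expected column norm is at least $m_0/\sqrt2$.

There are $cm_r/m_0$ such coordinates, so $\mathrm{Cost}\ge cm_r/(2\sqrt2)$. The ratio is at least $\sqrt{m_0}/8\ge\rho_r/512$. □

The constants in Theorem 4 do not depend on $r$, which gives the following consequence.

**Corollary 3.** *For one batch with $d\ge2cM$, symmetric protocols attain a constant ratio exactly when $r\ge\log_3\log M-O(1)$.*

## 6 CONCLUSION

We have determined how well the sampling objective of [5] can be minimized with stale information. In high dimension and with one unbiased message per gradient, the optimal worst-case loss is of order $M^{1/8}$. A factor of order $M^{1/3}$ in bandwidth reduces this loss to a constant. For a single batch, about $\log_3\log M$ rounds do so as well. We leave open whether the multi-round lower bound holds with the same exponents for general bit-limited protocols, and whether Algorithm 1 extends to long adaptive sequences.
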